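# A Statistical Analysis of Private Participation in Federated Learning with Intrinsically Low-dimensional Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-stage sampling model of federated regression, each client may occupy a set of lower dimension than the population. This paper asks whether an accurate model must then reveal which clients participated. We consider $m$ clients of dimension $k$ in a population of dimension $d$, each with $n$ observations of a common $\beta$-Hölder function. Under client-level $(\varepsilon,\delta)$-differential privacy, we show that the minimax risk is, up to logarithms,
$$(mn)^{-\frac{2\beta}{2\beta+d}}+(m^2\varepsilon^2n)^{-\frac{\beta}{\beta+d}}+(m\varepsilon)^{-\frac{2\beta}{d-k}\left(1-\frac{k}{2\beta+2d-k}\right)},$$
provided that $2\beta\ge k$ or $n\ge(m\varepsilon)^{k/(d-k)}$. The last term persists with unlimited noiseless data. For $0<k<d$, it is polynomially larger than the non-private rate $m^{-2\beta/(d-k)}$. We further prove that a polynomial loss occurs for *every* population of regular $k$-dimensional clients, and we determine the smallest possible loss. The cause is the fine structure of the regression function, which gives each client a fingerprint.

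## 1 Introduction

Federated learning fits one model to data held by many clients. The fact that a client took part can itself be sensitive. Client-level differential privacy (Dwork et al., 2006; McMahan et al., 2018) requires the released model to hide this fact, along with the client's entire data set.

On the statistical side, Chakraborty and Bartlett (2024) study nonparametric regression when clients are drawn from a population and records are then drawn from each client. They treat participating and nonparticipating clients separately. Two intrinsic dimensions appear in their bounds, that of a client and that of the population, and they show that the first never exceeds the second. They impose no formal privacy constraint.

The privacy literature suggests that clients with many records should be cheap to protect. For identically distributed users, the cost of privacy falls as their samples grow (Levy et al., 2021). It can persist when users have different means (Cummings et al., 2022), but in the two-stage model all clients share one regression function. With enough records, any two clients agree wherever their supports meet.

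We show that this intuition fails when the client dimension lies strictly between zero and the population dimension. The server can resolve the regression function only down to the spacing between clients. Variation at that scale acts as client-specific noise, which additional records do not remove. A zero-dimensional client sees boundedly many coordinates of this noise. A client of positive dimension sees polynomially many, which is enough to trace it.

**Contributions.**

- We determine the private minimax rate in $m$, $n$ and $\varepsilon$ up to logarithms (Theorem 1). Clients on parallel flats are the hardest case.
- We prove a polynomial cost of privacy for every regular population, and show that randomly scattered clients attain this bound (Theorem 2). The proof uses a fingerprinting inequality for clients whose data overlap arbitrarily (Lemma 10).
- We deduce that the two dimensions do not determine the private rate (Corollary 3). We also show that federated averaging over all $m$ clients, with clipping and Gaussian noise, is polynomially suboptimal (Proposition 4).

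**Organization.** Sections 2 and 3 give the background and the model, and Section 4 works through an example. Section 5 states the results. Section 6 derives them from lemmata proved in the Appendix, and Section 7 concludes.

## 2 Background

### 2.1 Notations and Definitions

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,k,\beta$ and the constant $A$ below. The notation $\tilde O$ hides powers of $\log m$. Balls $B(x,t)$ are taken in the $\ell_\infty$-norm. For functions, $\|\cdot\|$ is the Lebesgue $L_2([0,1]^d)$-norm. For dyadic $t$, a *$t$-cube* is a cell of the grid of side $t$ on $[0,1]^d$.

**Definition (Hölder ball).** Let $\ell=\lceil\beta\rceil-1$. The class $\mathcal H^\beta$ consists of functions on $[0,1]^d$ whose derivatives of order at most $\ell$ are bounded by $1$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $1$.

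Let $\Pi_h$ be the orthogonal projection onto functions that are polynomials of degree at most $\ell$ on each $h$-cube. Its range has dimension $O(h^{-d})$. Taylor's theorem and rescaling of an orthonormal basis give
$$\|\Pi_hf-f\|\lesssim h^\beta\quad(f\in\mathcal H^\beta),\qquad \|\Pi_hu\|^2\lesssim h^{-d}\sum_{h\text{-cubes }Q}\Big(\int_Q|u|\Big)^2.\tag{1}$$

**Definition (Client-level privacy).** Data sets $D=(D_1,\dots,D_m)$ and $D'$ are neighbors if they differ in one client's data. A randomized estimator is $(\varepsilon,\delta)$-private if, for all neighbors and all measurable $O$,
$$\mathbb P(\hat f(D)\in O)\le e^\varepsilon\,\mathbb P(\hat f(D')\in O)+\delta.$$
It is $\rho$-zCDP (Bun and Steinke, 2016) if, for all neighbors and all $t>1$, the Rényi divergence of order $t$ between the two output laws is at most $\rho t$.

### 2.2 Intrinsic Dimension

Fix $A\ge5^d$. A probability measure $\mu$ is *$k$-regular* if
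$$A^{-1}t^k\le\mu(B(x,t))\le At^k\qquad\text{for all }x\in\operatorname{supp}\mu,\ 0<t\le1.$$
Examples include volume measures on compact $k$-dimensional manifolds, for suitable $A$, and many fractal measures. Covering a set of $\mu$-mass at least $1/2$ takes $\asymp t^{-k}$ balls of radius $t$. The entropic dimension used by Chakraborty and Bartlett (2024) therefore equals $k$.

## 3 Problem Setup

The data are generated as
$$\theta_i\overset{iid}\sim\pi,\qquad x_{ij}\mid\theta_i\overset{iid}\sim\lambda_{\theta_i},\qquad y_{ij}=f_0(x_{ij})+\zeta_{ij},\qquad i\in[m],\ j\in[n],$$
with independent standard normal noise $\zeta_{ij}$. Client $i$ holds $D_i=(x_{ij},y_{ij})_{j\in[n]}$, and $D_S=(D_i)_{i\in S}$. A nonparticipating client has marginal covariate law $\lambda=\int\lambda_\theta\,d\pi(\theta)$.

For a class $\mathcal P$ of populations, define
$$\mathcal R_{\varepsilon,\delta}(\mathcal P)=\inf_{\hat f\ (\varepsilon,\delta)\text{-private}}\ \sup_{\pi\in\mathcal P}\ \sup_{f_0\in\mathcal H^\beta}\mathbb E\|\hat f-f_0\|^2_{L_2(\lambda)}.$$
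For a single population we write $\mathcal R_{\varepsilon,\delta}(\pi)$, and the estimator may then depend on $\pi$. The server is trusted, so our lower bounds also apply to protocols with less trust.

Two populations will be extremal. In both, $\lambda$ is uniform and the clients are $k$-regular.

- **Parallel clients, $\pi_{\rm par}$.** Here $\theta$ is uniform on $[0,1]^{d-k}$, and $\lambda_\theta$ is uniform on $\{\theta\}\times[0,1]^k$.
- **Scattered clients, $\pi_{\rm sc}$.** Start from $[0,1]^d$. Each retained dyadic cube independently retains a uniformly random set of $2^k$ of its $2^d$ children, and splits its mass equally among them. The limit is $\lambda_\theta$.

## 4 A Proof of Concept

This calculation is heuristic and is not used in the proofs. Take $d=2$ and $k=\beta=1$, and let each client know $f_0$ exactly on a vertical line. Interpolating between the lines gives risk $m^{-2}$.

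Now release noisy averages over squares of side $h$. A client meets $1/h$ squares and shares each with about $mh$ clients. If its values differ from a reference function by $\omega$, the Euclidean sensitivity is $\omega h^{-3/2}/m$. This is the noise level required in each square.

If the reference is a previously released model, then $\omega\approx h$. Balancing noise against the bias $h$ gives risk $m^{-4/3}$. If the reference is the *unreleased* interpolant of the other clients, then $\omega\approx1/m$, and the risk improves to $m^{-8/5}$.

Our results show that $m^{-8/5}$ is optimal here. They also show that no regular population of one-dimensional clients allows a rate better than $m^{-5/3}$.

## 5 Main Results and Inference

Let $k\in\{1,\dots,d-1\}$, and let $\mathcal P_k$ be the class of populations satisfying the following condition.

**Assumption 1.** The law $\lambda$ has a density on $[0,1]^d$ with values in $[1/A,A]$, and $\lambda_\theta$ is $k$-regular for $\pi$-almost every $\theta$.

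Throughout, $0<\varepsilon\le1$ and $0<\delta\le m^{-d/(d-k)}$. We assume that $M:=m\varepsilon$ exceeds a sufficiently large constant. Put $L=\lceil\log(5mn/\delta)\rceil$ and
$$\alpha_0=\frac{2\beta}{d-k},\qquad \alpha_+=\alpha_0\Big(1-\frac{k}{2\beta+2d}\Big),\qquad \alpha_-=\alpha_0\Big(1-\frac{k}{2\beta+2d-k}\Big).$$
Thus $\alpha_-<\alpha_+<\alpha_0$.

**Theorem 1 (Private minimax rate).** *Let*
$$\Psi=(mn)^{-\frac{2\beta}{2\beta+d}}+(M^2n)^{-\frac{\beta}{\beta+d}}+M^{-\alpha_-}.$$

*(a) For every $n$, $\mathcal R_{\varepsilon,\delta}(\pi_{\rm par})\gtrsim\Psi$. The lower bound $M^{-\alpha_-}$ also holds without noise.*

*(b) If $2\beta\ge k$ or $n\ge M^{k/(d-k)}$, then $\mathcal R_{\varepsilon,\delta}(\mathcal P_k)\lesssim L^{4+4\beta}\,\Psi$.*

The next result shows that no arrangement of the clients removes the loss. Let $n_*=m^{(2\beta+k)/(d-k)}$.

**Theorem 2 (A lower bound for every population).**

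*(a) For every $\pi\in\mathcal P_k$ and every $n$, $\mathcal R_{1,\delta}(\pi)\gtrsim m^{-\alpha_+}$. This also holds without noise.*

*(b) If $n\ge n_*$, then $\mathcal R_{1,\delta}(\pi_{\rm sc})\lesssim L^{4+4\beta}\,m^{-\alpha_+}$.*

**Comparison with Prior Art.** On $\mathcal P_k$, the heterogeneity parameter of Chakraborty and Bartlett (2024) equals one. Their bound for nonparticipating clients then has exponent at most $2\beta/(2\beta+d)$ in $m$. Since $\alpha_->2\beta/d$, our private estimator improves on that non-private bound when $n$ is large.

The closest private results are those of Cai, Chakraborty and Vuursteen (2024a,b). The first paper treats nonparametric regression with record-level privacy. The second protects whole curves in functional mean estimation. With one server and independent uniform designs on $[0,1]$, its rate in our notation is, up to logarithms,
$$m^{-1}+(mn)^{-\frac{2\beta}{2\beta+1}}+(M^2n)^{-\frac{\beta}{\beta+1}}+M^{-2}.$$
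The first two terms of $\Psi$ thus have known counterparts. In that model, however, privacy at $\varepsilon=1$ does not change the rate as $n\to\infty$. Kent, Berrett and Yu (2024) and Zhao et al. (2024) study nonparametric problems under the stronger constraint of user-level *local* privacy. To our knowledge, the exponents $\alpha_\pm$ and the cost of privacy that they describe are new.

**Implications of the Main Results.** When clients have many records, the theorems give both endpoints of the range of private rates.

**Corollary 3.** *Let $n\ge n_*$ and $\delta=m^{-d/(d-k)}$. Every $\pi\in\mathcal P_k$ admits a non-private estimator with risk $\tilde O(m^{-\alpha_0})$, whereas*
$$m^{-\alpha_+}\lesssim\mathcal R_{1,\delta}(\pi)\le\tilde O(m^{-\alpha_-}).$$
*Up to logarithms, $\pi_{\rm sc}$ attains the lower endpoint and $\pi_{\rm par}$ attains the upper one.*

The non-private bound is an elementary benchmark, for which we claim no novelty. The proof of Theorem 1(b) also works for $k=0$, where $\alpha_-=\alpha_0$. The gap is therefore caused by the positive dimension of the clients.

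**Proposition 4.** *Let $m^{-2}\le\rho\le1$. Under $\pi_{\rm par}$ and for every $n$, each $\rho$-zCDP estimator has maximal risk $\gtrsim(\rho m^2)^{-2\beta/(2d-k)}$.*

This covers federated averaging in which all $m$ updates are clipped and Gaussian noise is added in each round, whatever the network and the number of rounds. Since $4\beta/(2d-k)<\alpha_-$, these methods miss the optimal private rate by a power of $m$.

Our results transfer to participating clients. For a private estimator clipped to $[-1,1]$, replace one client by an independent copy. This shows that the participating and nonparticipating risks are each at most $e^\varepsilon$ times the other, plus $4\delta$.

The released model can also be a deep network. ReLU networks with $O(h^{-d}\log(1/h))$ weights approximate $\mathcal H^\beta$ to within $O(h^\beta)$ (Schmidt-Hieber, 2020, Theorem 5). Replacing our estimator at resolution $h$ by a nearly closest such network preserves both its privacy and its rate.

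## 6 Proof of the Main Results

All proofs use two scales: the resolution $a$ available to the server, and the coarser resolution $h$ that it can release.

### 6.1 Privacy from Stability

Put $G=\lceil1/\varepsilon\rceil$, $g=\lfloor m/G\rfloor\asymp M$ and $r=32L$. For a statistic $T$ with values in a Euclidean space, consider the condition
$$\mathbb P\Big(\|T(D_{[g]})-T(D_{[g]\setminus R})\|\le s\ \text{ for all }|R|\le2r+1\Big)\ge1-e^{-3L}.\tag{2}$$

The next lemma combines known tools. It uses propose-test-release (Dwork and Lei, 2009), stable subsets (Kohli and Laskowski, 2023; Linder et al., 2025), and random partitioning (Nissim et al., 2007; Neel et al., 2019).

**Lemma 5.** *Suppose that $g>2r+1$. For any $T$ and $s>0$, there is an $(\varepsilon,\delta)$-private mechanism with the following property. If the clients are i.i.d. and (2) holds, then with probability at least $1-3e^{-L}$ its output is*
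$$\frac1G\sum_{l=1}^GT(D_{I_l})+Z,\qquad Z\sim N(0,256Ls^2I).$$
*Here $I_1,\dots,I_G$ are disjoint random sets of size $g$, independent of the data.*

Let $\hat f_S$ be the least squares polynomial of degree at most $\ell$, fitted to $D_S$ separately on each $a$-cube. Ties are broken by minimum norm.

**Lemma 6.** *Let $\pi\in\mathcal P_k$, and let $a\le h\le1$ be dyadic. Suppose that $ga^{d-k}\ge C_0L$ and $gna^d\ge C_0L^2$ for a large constant $C_0$. Then $T(D_S)=\Pi_h\hat f_S$ satisfies (2) with*
$$s^2=CL^3g^{-2}h^{-d}\big(a^{2\beta}h^k+n^{-1}\big).$$
*Moreover, with probability at least $1-e^{-4L}$ over the covariates, $T(D_{[g]})$ has conditional $L_2$-bias $O(h^\beta)$ and conditional total variance $O(h^{-d}/(gn))$.*

For scattered clients, the effects of a deletion on different $a$-cubes partly cancel.

**Lemma 7.** *Let $\pi=\pi_{\rm sc}$, $\varepsilon=1$ and $n\ge n_*$. Let $a\le h\le1$ be dyadic, with $ma^{d-k}\ge C_0L^2$. There is a statistic satisfying (2) with*
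$$s^2=CL^3h^{-d}a^{2\beta+2d-k},$$
*for which $\|T(D_{[m]})-f_0\|\lesssim h^\beta$ with probability at least $1-e^{-3L}$.*

### 6.2 Fingerprints in the Regression Function

We follow the fingerprinting and score-attack method (Bun et al., 2014; Cai, Wang and Zhang, 2023), in the form of the van Trees argument (Gill and Levit, 1995). Placing random bumps at the sampling resolution goes back to Bakhvalov (1959).

Fix a smooth $\phi:\mathbb R\to[0,1]$, supported in $[1/8,7/8]$ and equal to $1$ on $[1/4,3/4]$. Let $\phi_Q$ be its tensor product rescaled to a cube $Q$. Let $q(t)=\frac{15}{16}(1-t^2)_+^2$, a $C^1$ density with Fisher information $10$.

Put $N=h^{-d}$ and $\eta=c_0h^\beta$. Draw $w=(w_Q)\in\mathbb R^N$, indexed by the $h$-cubes, with $w_Q/\eta$ i.i.d. from $q$. For a lattice of spacing $a$, let $\psi_u$ be the tensor-product cardinal B-spline of degree $\ell+2$ centered at the node $u$. We keep only nodes whose spline is not identically zero on the unit cube.

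We use three experiments. In each, the data depend on $w$ only through
$$v_z=\langle\Phi_z,w\rangle+\tau\xi_z\quad(z\in\mathcal Z),\qquad\text{where }\|\Phi_z\|_1\le1.$$

- **(N)** Let $f_0=\sum_Qw_Q\phi_Q$. Take $z=(i,j)$, $\Phi_{z,Q}=\phi_Q(x_{ij})$, $\tau=1$ and $\xi_z=\zeta_{ij}$, so that $v_z=y_{ij}$.
- **(P)** Write $x=(x',x'')\in[0,1]^{d-k}\times[0,1]^k$ and $Q=Q'\times Q''$. Take $z=(u,V)$, where $u\in a\mathbb Z^{d-k}$ and $V$ is an $h$-cube of $[0,1]^k$. Set $\Phi_{z,Q}=\phi_{Q'}(u)\mathbf 1\{Q''=V\}$ and $f_0(x)=\sum_{u,V}v_{u,V}\psi_u(x')\phi_V(x'')$.
- **(U)** Take $z\in a\mathbb Z^d$, $\Phi_{z,Q}=\phi_Q(z)$ and $f_0=\sum_zv_z\psi_z$.

In (P) and (U), $\tau=c_0a^\beta$, and the $\xi_z$ are i.i.d. from $q$, independently of $w$, the covariates and the noise. We also require $a\le c_1h$ in these two experiments. The constants $c_0,c_1$ are small.

Given $\hat f$, define $\hat w_Q$ by averaging $\hat f$ over the concentric subcube of $Q$ of side $h/4$, clipping to $[-\eta,\eta]$, and rounding to a multiple of $\eta/100$. Thus $\hat w$ takes at most $201^N$ values.

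Let $\varsigma_z$ be the score of $\xi_z$, namely $\xi_z$ in (N) and $-q'(\xi_z)/q(\xi_z)$ otherwise. It has mean zero and variance at most $10$. Put
$$E_z=\langle\Phi_z,\hat w-w\rangle\in[-2\eta,2\eta],\qquad\Gamma=\sum_{z\in\mathcal Z}\mathbb E[\varsigma_zE_z].$$

The first lemma says that an accurate estimator must correlate with the scores.

**Lemma 8.** *In each experiment, $f_0\in\mathcal H^\beta$. If $\Gamma\le\tau N/2$, then $\mathbb E\|\hat f-f_0\|^2_{L_2(\lambda)}\gtrsim h^{2\beta}$.*

Privacy limits this correlation when a block of scores affects few clients.

**Lemma 9.** *Let $\hat f$ be $(\varepsilon,\delta)$-private, with $\delta\sqrt N\le\varepsilon$. Suppose that redrawing $(\xi_z)_{z\in\mathcal B}$ changes the data of at most $\kappa$ clients, where $\kappa$ is a function of the covariates. Then*
$$\sum_{z\in\mathcal B}\mathbb E[\varsigma_zE_z]\lesssim\eta\sqrt{|\mathcal B|}\;\mathbb E[\kappa\varepsilon e^{\kappa\varepsilon}].$$

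For a general population, one client may cross many others, so redrawing its fingerprint changes many data sets. The next lemma requires only that each *single* coordinate be likely to go unobserved.

**Lemma 10.** *In (U), let $U_i=\{z:\psi_z(x_{ij})\neq0\text{ for some }j\}$. Suppose that $\mathbb P(z\in U_i)\le1/(12m)$ for every $z$. If $\hat f$ is $(1,\delta)$-private, then*
$$\Gamma\lesssim\eta\sqrt{|\mathcal Z|\,\big(m(1+\delta N)+\delta|\mathcal Z|\big)}.$$

### 6.3 Proof of Theorem 1

Set $a_0=M^{-1/(d-k)}$ and
$$h_1=(mn)^{-\frac1{2\beta+d}},\qquad h_2=(M^2n)^{-\frac1{2\beta+2d}},\qquad h_3=\big(a_0^{2\beta}M^{-2}\big)^{\frac1{2\beta+2d-k}}.$$
Then $\Psi=h_1^{2\beta}+h_2^{2\beta}+h_3^{2\beta}$, and $h_3/a_0$ is a positive power of $M$.

*Part (a).* Whenever $h\ge a_0$, we have $\delta\sqrt N\le\delta N\le(M/m)^{d/(d-k)}\le\varepsilon$. For each $i$, take a dyadic $h\in[ch_i/2,ch_i]$ with $c$ small. By Lemma 8, it suffices to verify that $\Gamma\le\tau N/2$.

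For $h_1$, use (N). Cauchy–Schwarz gives $\Gamma\le2\eta\sqrt N\sqrt{mn}\le N/2$.

For $h_3$, use (P) with $a=a_0$. The condition $a\le c_1h$ holds because $M$ is large. There are $O(M)$ blocks $\mathcal B_u=\{(u,V)\}_V$, each of size $h^{-k}$. Block $\mathcal B_u$ affects only clients with $\psi_u(\theta_i)\ne0$. Their number $\kappa$ is binomial with mean at most $C/\varepsilon$, so
$$\mathbb E[\kappa\varepsilon e^{\kappa\varepsilon}]\le\mathbb Ee^{2\kappa\varepsilon}\le\exp\big(C(e^{2\varepsilon}-1)/\varepsilon\big)\lesssim1.$$
Lemma 9 gives $\Gamma\lesssim M\eta h^{-k/2}$. Hence
$$\Gamma/(\tau N)\lesssim Ma_0^{-\beta}h^{\beta+d-k/2}=(h/h_3)^{\beta+d-k/2},$$
and the condition holds for small $c$. The noise played no role.

For $h_2$, we may assume that $h_2\ge h_3$, so that $h\ge a_0$. Use (N), with one block for each client and $\kappa=1$. Lemma 9 gives $\Gamma\lesssim M\eta\sqrt n$, so $\Gamma/N\lesssim(h/h_2)^{\beta+d}$. This proves (a).

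*Part (b).* Put $a_1=(Mn)^{-1/d}$. If $n\ge M^{k/(d-k)}$, then $a_1\le a_0\le h_3$.

Otherwise $a_1>a_0$ and $2\beta\ge k$. In this case $a_1^d=a_0^{d-k}/n\le a_1^{d-k}/n$, so
$$a_1^{2\beta}\le a_1^k\le1/n.\tag{3}$$
It follows that $a_1^{2\beta+2d}\le n^{-1}(Mn)^{-2}$, and hence $a_1\le h_2$.

Let $a$ and $h$ be $CL^2\max(a_0,a_1)$ and $CL^2\max(h_1,h_2,h_3)$, rounded up to dyadic numbers. Then $a\le h$. If $h>1$, the zero estimator suffices. Otherwise the hypotheses of Lemmata 5 and 6 hold for large $C$.

Apply the mechanism of Lemma 5 to the statistic of Lemma 6, and clip the output to $[-1,1]$. Given the covariates and the groups, the $G$ statistics are independent. The risk is therefore at most a constant times
$$h^{2\beta}+\frac{h^{-d}}{mn}+\frac{L^4h^{-2d}}{M^2n}+\frac{L^4a^{2\beta}h^{k-2d}}{M^2}+e^{-L}.$$
The second and third terms are at most $h_1^{2\beta}$ and $L^4h_2^{2\beta}$. The fourth is $O(L^{4+4\beta}h_3^{2\beta})$ if $a_1\le a_0$, and $O(L^{4+4\beta}h_2^{2\beta})$ otherwise, by (3). Finally, $e^{-L}\le1/(mn)\le\Psi$. ∎

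### 6.4 Proof of Theorem 2

*Part (a).* Use (U) with $a=c_2m^{-1/(d-k)}$. If $z\in U_i$, the support of $\lambda_{\theta_i}$ comes within $O(a)$ of $z$. Regularity then gives $\lambda_{\theta_i}(B(z,Ca))\ge a^k/A$. By Markov's inequality,
$$\mathbb P(z\in U_i)\le Aa^{-k}\lambda(B(z,Ca))\lesssim a^{d-k}.$$
This is at most $1/(12m)$ for small $c_2$.

Take a dyadic $h$ within a factor of two of $c\,a^{1-k/(2\beta+2d)}$. For large $m$ we have $a\le c_1h$, and so $N\le|\mathcal Z|\lesssim a^{-d}\lesssim1/\delta$. Lemma 10 gives
$$\Gamma\lesssim\eta\sqrt{ma^{-d}}\lesssim\eta\,a^{-(d-k/2)},\qquad\frac{\Gamma}{\tau N}\lesssim\frac{h^{\beta+d}}{a^{\beta+d-k/2}}.$$
For small $c$, Lemma 8 applies and gives risk $\gtrsim h^{2\beta}\asymp m^{-\alpha_+}$. Again the noise played no role.

*Part (b).* Let $a$ be $(C_0L^2/m)^{1/(d-k)}$, rounded up to a dyadic number. If $a>1$, the zero estimator suffices. Otherwise let $h$ be $a^{1-k/(2\beta+2d)}$, rounded up likewise. After clipping, Lemmata 5 and 7 give risk
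$$\lesssim h^{2\beta}+L^4h^{-2d}a^{2\beta+2d-k}+e^{-L}\lesssim L^{4+4\beta}m^{-\alpha_+},$$
where we used $e^{-L}\le1/n_*\le m^{-\alpha_0}$. ∎

## 7 Discussions and Conclusion

When clients have positive dimension but do not fill the population, hiding their participation changes the rate of estimation, even if their responses are exact and mutually consistent. The size of the change depends on how the clients are arranged. Parallel and scattered clients give the two extremes. Our estimators fit a fine model, keep it secret, and release a noisy coarse projection.

Several questions remain open.

- The logarithmic factors are not optimized.
- Theorem 1(b) does not cover the case in which both $2\beta<k$ and $n<M^{k/(d-k)}$.
- The estimators use $\beta$, $k$ and $A$, and the test in Lemma 5 is not computationally efficient.
- The population is assumed to have full dimension in its domain. We do not treat unknown lower-dimensional supports.
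- Corollary 3 bounds the exponent of any regular population, such as randomly oriented flats, but does not identify it.

## Appendix A. Proofs from Section 5

### A.1 Proof of Corollary 3

The lower bounds are Theorems 1(a) and 2(a). For the upper bounds, discard records so that $n=\lceil n_*\rceil$, and hence $L\asymp\log m$. The first two terms of $\Psi$ are then at most $m^{-\alpha_0}$ and $m^{-\alpha_+}$. Theorems 1(b) and 2(b) give the private claims.

Without privacy, use the clipped statistic of Lemma 6 with $g=m$ and $a=h\asymp L^2m^{-1/(d-k)}$. Its risk is $O(h^{2\beta}+h^{-d}/(mn))=\tilde O(m^{-\alpha_0})$. ∎

### A.2 Proof of Proposition 4

We use the mutual information argument of Bun and Steinke (2016). Take $f_0=\sum_Qw_Q\phi_Q$, with independent uniform $w_Q\in\{\pm\eta\}$. The $h^{-k}$ signs in a slab $Q'\times[0,1]^k$ affect $\kappa\sim\mathrm{Bin}(m,h^{d-k})$ clients.

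Condition on the covariates, the noise and the other signs. By independence of the signs and group privacy (F1),
$$\sum_{Q''}I(w_{Q'\times Q''};\hat f)\le\rho\,\mathbb E\kappa^2\le\rho\big(m^2h^{2(d-k)}+mh^{d-k}\big).$$
Let $h$ be the largest dyadic number with $\rho m^2h^{2d-k}\le c$. The right side is then at most $(c+\sqrt c)h^{-k}$. For small $c$, Fano's inequality shows that any decoder misses a constant fraction of the signs in expectation. Decoding $w_Q$ from the sign of $\int\hat f\phi_Q$ gives risk $\gtrsim h^{2\beta}$. ∎

## Appendix B. Proofs from Section 6

### B.1 Proof of Lemma 5

Call $S\subseteq[m]$ *stable* if $\|T(D_S)-T(D_{S\setminus R})\|\le2s$ whenever $|R|\le r+1$. Let $I_1,\dots,I_G$ be uniformly random disjoint sets of size $g$. Call $S\subseteq I_l$ *large* if $|I_l\setminus S|\le r$.

Call $B\subseteq[m]$ *admissible* for $D$ if, with probability at least $1-e^{-L}$ over the groups, every large set disjoint from $B$ is stable. Let $b(D)$ be the smallest size of an admissible set. It exists because $[m]$ is admissible. If $D,D'$ differ in client $i$ and $B$ is admissible for $D$, then $B\cup\{i\}$ is admissible for $D'$. Hence $|b(D)-b(D')|\le1$.

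Put $b_0=4GL$. The mechanism has two steps.

1. If $b(D)+\mathrm{Lap}(2/\varepsilon)>b_0/2$, output $0$.
2. Otherwise draw the groups. In each $I_l$, choose a large stable set $S_l$ of maximal size, breaking ties by index, and put $T_l=T(D_{S_l})$. If there is no such set, put $T_l=0$. Output $G^{-1}\sum_lT_l+Z$.

*Privacy.* Fix neighbors $D,D'$ that differ in client $i$. If either value of $b$ exceeds $b_0$, both are at least $b_0$. Each run then reaches step 2 with probability at most $e^{-L}\le\delta$, which suffices.

Suppose instead that both values are at most $b_0$. For a fixed $B$ with $|B|\le b_0$,
$$\mathbb P\big(\exists l:|B\cap I_l|\ge r\big)\le G\binom{b_0}{r}G^{-r}\le G(e/8)^r\le e^{-L}.$$
Thus, with probability at least $1-4e^{-L}$, every group has a large stable subset under both data sets. Fix such a choice of groups.

Only a group containing $i$ can change its value. Let $S,S'$ be its two chosen sets. The set $(S\cap S')\setminus\{i\}$ is obtained from either one by at most $r+1$ deletions, and $D,D'$ agree on it. So $T_l$ changes by at most $4s$, and the average changes by at most $4s\varepsilon$.

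By (F1), step 2 satisfies the $(\varepsilon/2,5e^{-L})$ privacy inequalities for this pair. Step 1 is $(\varepsilon/2,0)$-private. Composition proves the claim, since $5e^{-L}\le\delta$.

*Accuracy.* With probability at least $1-Ge^{-3L}\ge1-e^{-2L}$, every group satisfies the event in (2). On this event every large set is stable, and $S_l=I_l$. Markov's inequality gives $\mathbb P(b(D)>0)\le e^{-L}$. When $b(D)=0$, step 1 stops with probability at most $e^{-L}$. A union bound completes the proof. ∎

### B.2 Proof of Lemma 6

Fix an orthonormal basis of the polynomials of degree at most $\ell$ on $[0,1]^d$, starting with the constant $1$. Let $\varphi_J$ be this vector of functions transported to the $a$-cube $J$ and extended by zero, so that $|\varphi_J|\le C$. Put
$$\Sigma_{J,S}=\sum_{i\in S}\sum_j\varphi_J(x_{ij})\varphi_J(x_{ij})^\top,\qquad\nu=gna^d.$$
Let $n_S(Q)$ count the records of $S$ in $Q$.

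*The design.* Every $t$-cube has $\lambda_\theta$-mass at most $At^k$. For $t\in\{a,h\}$, a given client therefore has at most $b_t=C(nt^k+L)$ records in a given $t$-cube, except with probability $e^{-10L}$. There are at most $2ga^{-d}\le2e^{2L}$ such pairs of a client and a cube.

The matrices $\Sigma_{J,\{i\}}\mathbf 1\{n_{\{i\}}(J)\le b_a\}$ are independent over $i$ and have norm $O(b_a)$. Their means have eigenvalues $\asymp na^d$. This follows from Assumption 1, since truncation changes a mean by $O(ne^{-10L})$ and $a^d\ge e^{-L}$.

The hypotheses give $\nu\gtrsim C_0Lb_a$, while deleting $2r+1$ clients removes a matrix of norm $O(Lb_a)$. Take $C_0$ large and apply (F2). With probability at least $1-e^{-4L}$, all the count bounds hold and
$$c\nu I\preceq\Sigma_{J,[g]\setminus R}\preceq C\nu I\qquad\text{for all }J\text{ and }|R|\le2r+1.\tag{4}$$
In particular, $n_{[g]}(J)\lesssim\nu$. Condition on such covariates, and write $S=[g]$ and $S'=S\setminus R$.

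*The signal.* Let $\bar f_S$ be the conditional mean of $\hat f_S$. By (4), each fitted value combines $O(\nu)$ responses with weights $O(1/\nu)$. Least squares reproduces Taylor polynomials, so $\bar f_S$ and $\bar f_{S'}$ are uniformly within $O(a^\beta)$ of $f_0$. Together with (1), this proves the bias claim.

The normal equations give, on $J$,
$$\bar f_S-\bar f_{S'}=\varphi_J^\top\Sigma_{J,S}^{-1}\sum_{i\in R}\sum_j\varphi_J(x_{ij})\,(f_0-\bar f_{S'})(x_{ij}).$$
This is $O(a^\beta n_R(J)/\nu)$. Hence $\int_Q|\bar f_S-\bar f_{S'}|\lesssim a^\beta n_R(Q)/(gn)$ for each $h$-cube $Q$. Since $\sum_Qn_R(Q)^2\le|R|^2nb_h$, inequality (1) gives
$$\|\Pi_h(\bar f_S-\bar f_{S'})\|^2\lesssim L^2g^{-2}h^{-d}a^{2\beta}(h^k+L/n).\tag{5}$$

*The noise.* The noise in the difference of the two coefficient vectors is centered Gaussian and independent across $J$. Its covariance is
$$\Sigma_{J,S'}^{-1}-\Sigma_{J,S}^{-1}=\Sigma_{J,S'}^{-1}\Sigma_{J,R}\Sigma_{J,S}^{-1},$$
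which has trace $O(n_R(J)/\nu^2)$. By independence and (1), the projected noise $Y_R$ satisfies
$$\mathbb E\|Y_R\|^2\lesssim h^{-d}a^{2d}\sum_J\frac{n_R(J)}{\nu^2}\lesssim\frac{Lh^{-d}}{g^2n}.$$
There are at most $(g+1)^{2r+1}\le e^{65L^2}$ choices of $R$. Apply (F3) with $t=70L^2$ and take a union bound. Combined with (5), this proves (2).

The same variance calculation with covariance $\Sigma_{J,S}^{-1}$ gives total variance $O(h^{-d}a^{d}/\nu)=O(h^{-d}/(gn))$. ∎

### B.3 Proof of Lemma 7

Put $K=\lfloor C_0L^2/8\rfloor$ and $n_0=\lceil a^{-2\beta}\rceil$. Say that a client *serves* an $a$-cube $J$ if it has at least $n_0$ records there. Its *block* in $J$ consists of the first $n_0$ of these records.

On each $J$, let $\tilde f_S$ be the least squares polynomial fitted to the blocks of the first $K$ clients in $S$ that serve $J$. Use zero if there are fewer than $K$. Set $T(D_S)=\Pi_h\tilde f_S$.

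A client retains $J$ with probability $a^{d-k}$, and then gives it mass $a^k$. The hypotheses imply $na^k\ge n_0$. Since a binomial median is at least the integer part of the mean, the client serves $J$ with probability at least $a^{d-k}/2$. By Chernoff's bound, every cube has at least $2K\ge K+2r+1$ servers, except with probability $a^{-d}e^{-K/2}$.

Condition on the $a$-cube containing each record, and suppose that this event holds. The subtrees below different retained cubes are independent of one another and of the upper levels. The blocks are therefore conditionally independent. Those in $J$ have a common law, obtained by drawing $n_0$ records from a fresh copy of $\lambda_\theta$ rescaled to $J$.

The Gram matrix of a block, divided by $n_0$, has mean $I$ and bounded norm. By (F2), the average of $K$ such matrices is at least $I/2$, except with probability $Ce^{-cK}$. On that event, the fit has bias $O(a^\beta)$ and coefficient covariance at most $2I/(Kn_0)$. Apply (F3) with $t=K$, and take a union bound over $J$ and $R$, using $a^{-d}\le e^{dL}$. For large $C_0$,
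$$\|\tilde f_{[m]\setminus R}-f_0\|_\infty\lesssim a^\beta\qquad\text{for all }|R|\le2r+1,\tag{6}$$
except with total probability $e^{-4L}$. This proves the accuracy claim.

Fix $R$, and put $u_J=(\tilde f_{[m]}-\tilde f_{[m]\setminus R})\mathbf 1_J$. Under the conditioning above, these functions are independent. Each is symmetric in law, because exchanging the blocks that the two fits do not share changes its sign. We may thus insert independent random signs and apply (F3). Except with probability $e^{-70L^2}$,
$$\Big\|\sum_J\Pi_hu_J\Big\|^2\lesssim L^2\sum_J\|\Pi_hu_J\|^2.$$
At most $|R|a^{-k}$ terms are nonzero. On the event (6), each is $O(h^{-d}a^{2\beta+2d})$ by (1). A union bound over $R$ proves (2). ∎

### B.4 Proof of Lemma 8

By (F4), $f_0$ is a sum of at most two functions $u$, each satisfying
$$\|\partial^\gamma u\|_\infty\lesssim c_0t^{\beta-|\gamma|}\qquad(|\gamma|\le\ell+1).$$
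Here $t=h$ for the part involving $w$, and $t=a$ for the part involving $\xi$ in (P) and (U). Treating distances below and above $t$ separately bounds the Hölder constants by $O(c_0)$. Thus $f_0\in\mathcal H^\beta$ for small $c_0$.

On the subcube used to define $\hat w_Q$, we have $|f_0-w_Q|\le\eta/100$. This is immediate in (N). In (P) and (U) it follows from the partition of unity, for small $c_1$. Consequently,
$$|\hat w-w|^2\le2\cdot4^dN\|\hat f-f_0\|^2+N\eta^2/1250.\tag{7}$$

Condition on the covariates. The joint density of $(w,v)$ is $C^1$ and compactly supported in $w$. The law of $\hat w$ given $(w,v)$ depends only on $v$. Integrating by parts in each $w_Q$, at fixed $v$, and then averaging over the covariates gives
$$N=\frac1\eta\,\mathbb E\sum_Q(\hat w_Q-w_Q)\frac{q'}{q}\Big(\frac{w_Q}{\eta}\Big)+\frac\Gamma\tau\le\frac{\sqrt{10N\,\mathbb E|\hat w-w|^2}}{\eta}+\frac N2.$$
Hence $\mathbb E|\hat w-w|^2\ge N\eta^2/40$. The result follows from (7) and the lower bound on the density of $\lambda$. ∎

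### B.5 Proof of Lemma 9

Suppose that two laws $P,P'$ satisfy the $(\varepsilon',\delta')$ privacy inequalities in both directions. Then
$$|P-P'|\le(e^{\varepsilon'}-1)P'+(P-e^{\varepsilon'}P')_++(P'-e^{\varepsilon'}P)_+.$$
For bounded $F$, it follows that
$$\mathbb E_PF\le\mathbb E_{P'}F+(e^{\varepsilon'}-1)\mathbb E_{P'}|F|+2\delta'\sup|F|.\tag{8}$$

Condition on $w$ and the covariates. Let $Y=\sum_{z\in\mathcal B}\varsigma_z\Phi_z$, and let $\hat w'$ be computed after redrawing the block. Then $\hat w'$ is independent of the original scores in the block, so
$$\mathbb E\langle Y,\hat w'-w\rangle=0,\qquad\mathbb E|\langle Y,\hat w'-w\rangle|\le2\eta\sqrt{10|\mathcal B|}.$$
Also, $|\langle Y,o-w\rangle|\le2\eta\sqrt N|Y|$ for every possible output $o$, and $\mathbb E|Y|\le\sqrt{10|\mathcal B|}$.

Apply (8) conditionally on $Y$ and both data sets, with $\varepsilon'=\kappa\varepsilon$ and $\delta'=\kappa e^{\kappa\varepsilon}\delta$ from (F1). Averaging gives
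$$\mathbb E\langle Y,\hat w-w\rangle\lesssim\eta\sqrt{|\mathcal B|}\;\mathbb E\big[\kappa e^{\kappa\varepsilon}(\varepsilon+\delta\sqrt N)\big],$$
which is the claim. ∎

### B.6 Proof of Lemma 10

Order $\mathcal Z$, and put $U=\bigcup_iU_i$ and $W_z=(w,\hat w,\xi_{<z})$. Let $q_z$ be the conditional density of $\xi_z$ given $W_z$, which exists because $\hat w$ is discrete. Set $H_z^2=\int(\sqrt{q_z}-\sqrt q)^2$.

*Step 1: the output says little about $U$.* The set $U$ is independent of $(w,\xi)$, and the clients are independent given $(w,\xi)$. The chain rule for mutual information therefore gives
$$\sum_zI(U;\xi_z\mid W_z)=I(U;\xi\mid w,\hat w)\le I(U;\hat w\mid w,\xi)\le\sum_{i=1}^mI(D_i;\hat w\mid w,\xi,D_{-i}).$$

Fix $D_{-i}$. Let $P'$ be the law of $\hat w$ for one fixed value of $D_i$. Let $P^\circ$ be the average of $P'$ and the uniform law on the $201^N$ possible outputs.

Let $P$ be the output law for any other value of $D_i$. Privacy shows that the set $\{P>2eP'\}$ has $P$-mass at most $2\delta$. The ratio $P/P^\circ$ is at most $4e$ off this set, and at most $2\cdot201^N$ on it. Thus $\mathrm{KL}(P\|P^\circ)\lesssim1+\delta N$. Mutual information is at most the average divergence from any fixed law, so
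$$\sum_zI(U;\xi_z\mid W_z)\lesssim m(1+\delta N).\tag{9}$$

*Step 2: each coordinate remains likely to be unobserved.* Let $\mathcal A_z=\{\mathbb P(z\in U\mid W_z)>1/2\}$, an event determined by $(w,\xi,\hat w)$.

Replace $D_i$ by a conditionally independent copy given $(w,\xi)$, and call the new output $\hat w'$. The triple $(w,\xi,\hat w')$ has the same law as $(w,\xi,\hat w)$ and is independent of $U_i$. Privacy therefore gives
$$\mathbb P(\mathcal A_z,\ z\in U_i)\le\mathbb P(z\in U_i)\big(e\,\mathbb P(\mathcal A_z)+\delta\big).$$
Summing over $i$,
$$\tfrac12\mathbb P(\mathcal A_z)\le\mathbb P(\mathcal A_z,\ z\in U)\le\tfrac1{12}\big(e\,\mathbb P(\mathcal A_z)+\delta\big).$$
Hence $\mathbb P(\mathcal A_z)\le\delta$.

*Step 3: learning a coordinate reveals that it was observed.* When $z\notin U$, the data do not involve $\xi_z$. Its conditional density given $W_z$ and $z\notin U$ is therefore exactly $q$. It follows that
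$$I(U;\xi_z\mid W_z)\ge I(\mathbf 1\{z\in U\};\xi_z\mid W_z)\ge\mathbb E\big[\mathbb P(z\notin U\mid W_z)\,\mathrm{KL}(q\|q_z)\big].$$
Since $H_z^2\le\min\{2,\mathrm{KL}(q\|q_z)\}$, Step 2 gives
$$\mathbb EH_z^2\le2I(U;\xi_z\mid W_z)+2\delta.\tag{10}$$

*Step 4: from information to correlation.* Write $\varsigma=-q'/q$. As $\int\varsigma q=0$, Cauchy–Schwarz gives
$$|\mathbb E[\varsigma_z\mid W_z]|=\Big|\int\varsigma\,(q_z-q)\Big|\le H_z\Big(2\int\varsigma^2(q_z+q)\Big)^{1/2}.$$
The expression in parentheses has mean $40$. The variable $E_z$ is a function of $W_z$ and is bounded by $2\eta$. Therefore
$$\Gamma\le2\eta\sum_z\sqrt{40\,\mathbb EH_z^2}\lesssim\eta\Big(|\mathcal Z|\sum_z\mathbb EH_z^2\Big)^{1/2}.$$
Substituting (9) and (10) completes the proof. ∎

## Appendix C. Auxiliary Results

We use the following results from the literature.

**(F1)** (Dwork and Roth, 2014; Bun and Steinke, 2016.) Adding $\mathrm{Lap}(1/\varepsilon)$ noise to a statistic of sensitivity one is $(\varepsilon,0)$-private. For $\varepsilon<1$, Gaussian laws with covariance $\sigma^2I$ and means at distance at most $\omega$ satisfy the $(\varepsilon,\delta)$ inequalities if $\sigma^2>2\omega^2\log(1.25/\delta)/\varepsilon^2$. Privacy parameters add under composition. For data sets differing in $\kappa$ clients, an $(\varepsilon,\delta)$-private mechanism satisfies the $(\kappa\varepsilon,\kappa e^{\kappa\varepsilon}\delta)$ inequalities. The outputs of a $\rho$-zCDP mechanism on such data sets have KL divergence at most $\rho\kappa^2$.

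**(F2)** (Tropp, 2012, Theorem 1.1.) Let $X$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $b$, with $\mu_-I\preceq\mathbb EX\preceq\mu_+I$. Then $\frac12\mu_-I\preceq X\preceq2\mu_+I$ with probability at least $1-2pe^{-\mu_-/(8b)}$.

**(F3)** (Ledoux and Talagrand, 1991, Chapters 3 and 4.) Let $Y$ be a centered Gaussian vector or a Rademacher sum in a Euclidean space. Then $\mathbb P(\|Y\|^2>Ct\,\mathbb E\|Y\|^2)\le e^{-t}$ for all $t\ge1$, with $C$ universal.

**(F4)** (de Boor, 2001.) The splines $\psi_u$ are nonnegative, sum to one, and are supported within $O(a)$ of $u$. For $|\gamma|\le\ell+1$, the derivative $\partial^\gamma\sum_uv_u\psi_u$ is pointwise a convex combination of the scaled finite differences $a^{-|\gamma|}\Delta^\gamma v_u$.
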